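\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\trg}{\mathrm{trg}}
\newcommand{\darc}{\mathrm{DARC}}

\title{A Short Proof of the Error Bound for Off-Dynamics Imitation\\ via Concentration of the Reward Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy for a target domain can be obtained by imitating the state trajectories that an expert produces under different, source-domain dynamics. Guo, Wang, Shi, Xu and Liu bound the suboptimality of such a method, DARAIL. Their proof establishes uniform convergence over the discriminator class and then converts it into a bound on the return. We show that uniform convergence is unnecessary. If the reward is compared with the discriminators on the \emph{samples}, only one fixed function needs to concentrate, and Hoeffding's inequality finishes the proof. The argument recovers the theorem with its stated constants. It also shows that both Rademacher terms can be deleted and that the factor $6W+1$ can be lowered to $2W+2$, where $W$ bounds the importance weights.
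\end{abstract}

\section{Introduction}

In off-dynamics reinforcement learning, an agent trains in a source domain and is evaluated in a target domain with other transition probabilities. DARC \cite{darc} modifies the reward so that the agent's source trajectories look like good target trajectories. DARAIL, due to Guo et al.\ \cite{darail}, uses these trajectories as demonstrations and learns a second policy that reproduces their state transitions in the target domain. The main theorem of \cite[Section 4]{darail} bounds the suboptimality of this policy by the error of DARC in the source domain plus an imitation error.

The existing proof follows Xu, Li and Yu \cite{xu}. It first bounds the population distance between expert and learner, which requires controlling all discriminators at once, and then tests that distance against the reward. But the conclusion concerns only the reward, which is fixed before any data are drawn. We therefore reverse the two steps: we test the empirical distance against the reward, and only then pass from the samples to the population.

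\textbf{Our contributions} are the following.
\begin{itemize}
\item We prove the DARAIL error bound from one three-term identity and Hoeffding's inequality, whose short proof we include. We use no symmetrization, no McDiarmid inequality and no earlier imitation bound.
\item The same argument gives a smaller estimation error, with no complexity term for the discriminator class.
\item We spell out the conventions under which the original theorem is proved, and check that it fails if any one of them is simply dropped.
\end{itemize}

\section{Backgrounds}
\label{sec:background}

\textbf{Off-dynamics reinforcement learning.} Two Markov decision processes share their states, actions, initial distribution, horizon $T$ and reward $r$. Their transition kernels are $p_\src$ and $p_\trg$, and the importance weight of a transition is $\rho=p_\trg(s'|s,a)/p_\src(s'|s,a)$. For a policy $\pi$, let $\tau^\src_\pi$ and $\tau^\trg_\pi$ be the laws of $(s_t,s_{t+1})$ in the two domains, with $t$ uniform on $\{1,\dots,T\}$. Returns are normalized in the same way:
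\[
J_\src(\pi)=\frac1T\,\EE_{p_\src,\pi}\sum_t r_t,
\qquad
J^{\cH}_\src(\pi)=\frac1T\,\EE_{p_\src,\pi}\sum_t\big(r_t+\cH[a_t|s_t]\big),
\]
and likewise for $J_\trg$. Here $r_t$ is the reward at step $t$ and $\cH$ is the entropy of the policy. The normalization is suppressed in \cite{darail}; it corresponds to the factor $1/(1-\gamma)$ in \cite[Theorem 2]{xu}. For total returns, multiply both sides of each bound by $T$.

We write $\pi^*$ for the optimal target policy, $\pi^*_\darc$ for the ideal DARC policy, $\pi_\darc$ for the trained DARC policy, and $\hat\zeta$ for the output of the imitation stage. The expert $\pi_\darc$ is trained beforehand and is regarded as fixed.

\textbf{Imitation learning from observation.} Put $\mu=\tau^\src_{\pi_\darc}$ and $\nu=\tau^\trg_{\hat\zeta}$, and write $\mu(f)=\int f\,d\mu$. The empirical versions of $\mu$ and $\nu$ are
\[
\hat\mu(f)=\frac1m\sum_{i=1}^m f(X_i),
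\qquad
\hat\nu(f)=\frac1m\sum_{i=1}^m w_i f(Y_i),
\]
where the $X_i$ are state pairs of the expert and the $Y_i$ are state pairs of $\hat\zeta$. The $Y_i$ may come from the source domain, with $w_i$ the importance weight, or from the target domain, with $w_i=1$. We treat both cases together. We write $\hat\nu_\zeta$ for the same estimate for a candidate policy $\zeta$, so that $\hat\nu=\hat\nu_{\hat\zeta}$.

For a fixed nonempty class $\cD$ of discriminators $D(s,s')$, the neural network distance \cite{arora} and the compatible coefficient \cite{zhang,xu} are
\begin{align*}
d_\cD(\alpha,\beta)&=\sup_{D\in\cD}\{\alpha(D)-\beta(D)\},\\
\|r\|_\cD&=\inf\Big\{\sum_{j=1}^k|c_j| \;:\; r=c_0+\sum_{j=1}^k c_jD_j,\ \ D_j\in\cD,\ k\in\mathbb N\Big\}.
\end{align*}
The empirical Rademacher complexity of the sample $X$ is $\hat\cR^{(m)}_X=\EE_\sigma\sup_{D\in\cD}\frac1m\sum_i\sigma_iD(X_i)$, with independent uniform signs $\sigma_i$, and similarly for $Y$. As usual, suprema and infima are taken to be measurable.

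\textbf{Setting of the original analysis.} The statement in \cite{darail} leaves four conditions to its Appendix B. We list them with the place where each enters there.
\begin{itemize}
\item[(S1)] \emph{Reward.} The reward $r$ lies in the span of $\cD$ and the constants. The class is symmetric up to constants: for each $D\in\cD$ there is a constant $\kappa$ with $\kappa-D\in\cD$.

The span condition is part of their definition of $\|r\|_\cD$. Symmetry is used tacitly when they bound the value gap by $\|r\|_\cD\,d_\cD$, and is explicit, with $\kappa=0$, in \cite{zhang}.

\item[(S2)] \emph{Samples.} The $X_i$ are i.i.d.\ with law $\mu$. Given $\hat\zeta$, the pairs $(Y_i,w_i)$ are i.i.d. The policy $\hat\zeta$ may depend arbitrarily on the expert sample.

This is the sampling model under which they apply McDiarmid's inequality.

\item[(S3)] \emph{Weights.} $\EE[w_iD(Y_i)\mid\hat\zeta]=\nu(D)$ for all $D\in\cD$.

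For target samples this is automatic. For source samples it is the identity written into their definition of $d_\cD$.

\item[(S4)] \emph{Ideal expert.} $J_\trg(\pi^*)\le J^{\cH}_\src(\pi^*_\darc)$.

They take this with equality, as the property of the ideal DARC policy that makes their term $I_1$ vanish.
\end{itemize}
Appendix \ref{app:examples} shows that the original inequality needs each of these conditions, as well as the normalization.

\section{Theoretical Analysis of DARAIL}

The second assertion below is the main theorem of \cite{darail}, and the first is a strengthening of it.\footnote{The printed theorem has $\hat\zeta$ in place of $\zeta$ under the infimum. We use the smaller quantity, which is the one in the lemma of \cite{darail}. That theorem and lemma also attach different domains to the Rademacher terms; our proof is valid whichever samples these terms are evaluated on.} The complete proof is in Appendix \ref{app:proof}.

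\begin{theorem}
\label{thm:main}
In the setting of Section \ref{sec:background}, suppose that $\rho\le W$, that $|D|\le\Delta$ for all $D\in\cD$, and that
\[
d_\cD(\hat\mu,\hat\nu)-\inf_\zeta d_\cD(\hat\mu,\hat\nu_\zeta)\le\hat\epsilon .
\]
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
J_\trg(\pi^*)-J_\trg(\hat\zeta)
&\le \underbrace{J^{\cH}_\src(\pi^*_\darc)-J_\src(\pi_\darc)}_{\text{DARC error}}\notag\\
&\quad+\|r\|_\cD\bigg[\hat\epsilon
+\underbrace{\inf_\zeta d_\cD(\hat\mu,\hat\nu_\zeta)}_{\text{approximation error}}
+\underbrace{(2W+2)\Delta\sqrt{\frac{\log(2/\delta)}{2m}}}_{\text{estimation error}}\bigg].
\label{eq:main}
\end{align}
In particular, the bound holds with the estimation error replaced by
\begin{equation}
2\hat\cR^{(m)}_X+2W\hat\cR^{(m)}_Y+(6W+1)\Delta\sqrt{\frac{\log(4/\delta)}{2m}}.
\label{eq:original}
\end{equation}
\end{theorem}

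\begin{remark}
Up to a constant, the reward is a nonnegative combination $g$ of discriminators. The gap in return between expert and learner is the empirical gap of $g$ plus two sampling errors. The training objective controls the empirical gap, and each sampling error is the deviation of a single bounded average. The richness of $\cD$ still matters, since enlarging $\cD$ can lower $\|r\|_\cD$ and raise the empirical distance. It does not have to be paid for again in the estimation error.
\end{remark}

\subsection{Comparison with the Original Analysis}

For each of the two samples, the proof in \cite{darail} applies McDiarmid's inequality to a supremum over $\cD$, symmetrizes, and uses concentration again to pass from the expected to the empirical Rademacher complexity. It also has to separate the importance weights from the supremum, and it ends by invoking \cite[Theorem 2]{xu}. In our proof that last step is one line of linearity, and all the others are replaced by one use of Hoeffding's inequality per sample.

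The shorter route also avoids two steps that do not hold as written. First, the original proof uses
\[
\sup_{D\in\cD}(\EE-\hat\EE)[\rho D]\le W\sup_{D\in\cD}(\EE-\hat\EE)[D],
\]
where $\hat\EE$ is the sample average. If $\cD$ consists of the constants $\pm1$, the right side is zero and the left side is $|1-\hat\EE\rho|$. We need only the pointwise bound $|\rho D|\le W\Delta$. Second, the two deviation bounds derived there have constants $6$ and $6W$, which add up to $6W+6$. Theorem \ref{thm:main} shows that the stated constant $6W+1$ is nevertheless valid.

\section{Related Work}

\textbf{Off-dynamics RL.} DARC is due to Eysenbach et al.\ \cite{darc}. The DARAIL algorithm, the theorem reproved here, and the division of its error into a DARC part and an imitation part are due to Guo et al.\ \cite{darail}. We keep that division. We know of no other proof of their theorem.

\textbf{Imitation learning.} The closest earlier argument is that of Xu, Li and Yu \cite{xu}, which builds on work on generative adversarial networks by Arora et al.\ \cite{arora} and Zhang et al.\ \cite{zhang}. The inequality that bounds a difference of means by $\|r\|_\cD\,d_\cD$ is from \cite{zhang}; we apply its one-line proof to empirical measures. More recent analyses also control deviations over a whole class. Zhou et al.\ \cite{zhou} use Rademacher complexity for learning from observation, and Schlaginhaufen and Kamgarpour \cite[Appendix G]{sk} bound the performance gap for all test rewards simultaneously.

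Comparing a learner with the empirical expert and then applying Hoeffding's inequality \cite{hoeffding} goes back at least to Abbeel and Ng \cite{abbeel}, who take a union bound over features. Our ingredients are thus standard. What we add is the observation that, for the DARAIL bound, concentration of one function suffices.

\section{Conclusion}

The DARAIL error bound concerns one reward function, and it can be proved by estimating that function alone. Doing so removes the empirical process theory from the proof and the Rademacher complexities from the result.

\appendix

\section{Proof of the Error Bound}
\label{app:proof}

We first recall the one concentration inequality we need, with its textbook proof.

\begin{lemma}[Hoeffding \cite{hoeffding}]
\label{lem:hoeffding}
Let $U_1,\dots,U_m$ be i.i.d.\ with $|U_i|\le b$, and let $u>0$. Then
\[
\PP\Big(\frac1m\sum_iU_i-\EE U_1>2bu\Big)\le e^{-2mu^2}.
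\]
\end{lemma}

\begin{proof}
We may assume $b>0$. The function $\psi(\lambda)=\log\EE e^{\lambda(U_1-\EE U_1)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $U_1$ under an exponentially tilted law, and so is at most $b^2$. Hence $\psi(\lambda)\le\lambda^2b^2/2$. For $\lambda>0$, Markov's inequality bounds the probability by $\exp(m\lambda^2b^2/2-2m\lambda bu)$. Take $\lambda=2u/b$.
\end{proof}

\begin{lemma}[Imitation error]
\label{lem:imitation}
Under the assumptions of Theorem \ref{thm:main}, put
\[
u=\sqrt{\frac{\log(2/\delta)}{2m}},\qquad Z=d_\cD(\hat\mu,\hat\nu)+(2W+2)\Delta u .
\]
Then $\mu(r)-\nu(r)\le\|r\|_\cD\,Z$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Integrating $p_\trg\le Wp_\src$ gives $W\ge1$, so $0\le w_i\le W$ for either kind of sample.

Fix a representation $r=c_0+g$ with $g=\sum_{j\ge1}c_jD_j$, and let $C=\sum_{j\ge1}|c_j|$. We may assume that $c_j\ge0$ for all $j\ge1$. Indeed, by (S1), a term with $c_j<0$ can be replaced by $|c_j|(\kappa_j-D_j)$ after adjusting $c_0$, and this leaves $C$ unchanged. The function $g$ is nonrandom and $|g|\le C\Delta$. Since $\mu$ and $\nu$ are probability measures, $c_0$ cancels, and
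\[
\mu(r)-\nu(r)
=\underbrace{\hat\mu(g)-\hat\nu(g)}_{I_1}
+\underbrace{\mu(g)-\hat\mu(g)}_{I_2}
+\underbrace{\hat\nu(g)-\nu(g)}_{I_3}.
\]
\begin{itemize}
\item By linearity, $I_1=\sum_{j\ge1}c_j\big(\hat\mu(D_j)-\hat\nu(D_j)\big)\le C\,d_\cD(\hat\mu,\hat\nu)$.
\item By Lemma \ref{lem:hoeffding} with $U_i=-g(X_i)$, we have $\PP(I_2>2C\Delta u)\le\delta/2$.
\item Given $\hat\zeta$, the variables $U_i=w_ig(Y_i)$ are i.i.d.\ with mean $\nu(g)$, by (S2) and (S3), and $|U_i|\le WC\Delta$. Applying Lemma \ref{lem:hoeffding} conditionally and averaging over $\hat\zeta$ gives $\PP(I_3>2WC\Delta u)\le\delta/2$.
\end{itemize}
A union bound yields $\PP\big(\mu(r)-\nu(r)>CZ\big)\le\delta$.

Finally, take representations with $C_n\to\|r\|_\cD$. The variable $Z$ is finite and does not depend on $n$. If $\mu(r)-\nu(r)>\|r\|_\cD Z$, then $\mu(r)-\nu(r)>C_nZ$ for all large $n$. By Fatou's lemma, this event has probability at most $\delta$.
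\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $J_\src(\pi_\darc)=\mu(r)$ and $J_\trg(\hat\zeta)=\nu(r)$, so (S4) gives
\[
J_\trg(\pi^*)-J_\trg(\hat\zeta)\le\big[J^{\cH}_\src(\pi^*_\darc)-J_\src(\pi_\darc)\big]+\big[\mu(r)-\nu(r)\big].
\]
Lemma \ref{lem:imitation} and the hypothesis $d_\cD(\hat\mu,\hat\nu)\le\hat\epsilon+\inf_\zeta d_\cD(\hat\mu,\hat\nu_\zeta)$ now give \eqref{eq:main}.

An empirical Rademacher complexity is the expected supremum of mean-zero variables, so it is nonnegative. Also $2W+2\le6W+1$, because $W\ge1$, and $\log(2/\delta)\le\log(4/\delta)$. Thus \eqref{eq:original} is at least the estimation error in \eqref{eq:main}, which proves the second assertion.
\end{proof}

\section{Why the Setting Is Needed}
\label{app:examples}

This appendix is not used in the proof. It shows that the original bound, with estimation error \eqref{eq:original}, already depends on the conventions of Section \ref{sec:background}.

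Take two actions $a,b$, an initial state, and two absorbing states $0,1$, one of which is entered at the first step. In the source domain, either action leads to state $1$ with probability $1/2$. In the target domain, the probabilities are $p_a$ and $p_b$. Let $f(s,s')=\mathbf 1\{s'=1\}$, $r=10f$ and $\cD=\{0,f,-f\}$. We can take $W=2$ and $\Delta=1$, and $\|r\|_\cD=10$.

Every policy has source return $5$, so the DARC error is at most $\log2$, and (S4) holds if $p_a,p_b\le1/2$. Each Rademacher complexity is at most $m^{-1/2}$ by the Cauchy--Schwarz inequality. Let $\hat\epsilon$ be the actual training error and write $\hat d=d_\cD(\hat\mu,\hat\nu)$. For fixed $\delta$ and $m\to\infty$, the original bound then implies
\[
J_\trg(\pi^*)-J_\trg(\hat\zeta)\le\log2+10\,\hat d+o(1).
\]
Unless stated otherwise, $T=1$, $(p_a,p_b)=(1/2,0)$, the policy $\hat\zeta$ always plays $b$, and its sample comes from the target domain. In each case below, the bound fails with probability tending to one.

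\begin{itemize}
\item \emph{Without symmetry in (S1).} Use $\cD=\{0,-f\}$. Then $\hat d=0$, while the gap is $5$.

\item \emph{Without (S2).} Let $\zeta_1,\zeta_2,\dots$ play $a$ with distinct probabilities in $[1/4,1/2]$, and give each its own independent sample. Given the expert sample, each of these equals it with probability at least $8^{-m}$, so almost surely one does. Let $\hat\zeta$ be the first such policy, and keep its sample. Then $\hat d=0$, while the gap is at least $5/2$.

\item \emph{Without (S3).} Let $T=2$ and use source samples with one-step weights. Then $\hat\mu(f)\to1/2$ and $\hat\nu(f)\to1/4$, so $10\,\hat d\to5/2$, while the gap is $5$.

\item \emph{Without (S4).} Let $(p_a,p_b)=(1,1/2)$. Then $\hat d\to0$, while the gap is $5$.

\item \emph{Without normalization.} Let $T=2$ and use total returns, with no factor $T$ on the imitation term. The right side is at most $2\log2+5+o(1)$, while the gap is $10$.
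\end{itemize}

\section{Limitations}

The theorem inherits the idealizations of \cite{darail}. Condition (S2) holds when the learner's sample is drawn after $\hat\zeta$ is chosen, but it need not hold for a replay buffer. Condition (S3) holds for target samples and for exact ratios of occupancy measures. One-step ratios can violate it, because they do not correct the distribution of the current state. Our argument also gives no bound on the population distance $d_\cD(\mu,\nu)$, which is an intermediate quantity in the original proof and is not part of the theorem.

\end{document}
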